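# Shapley Rigidity: When Only Constant Models Are Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational Shapley values (OSVs) are used to audit models for their reliance on a sensitive feature, and the Shapley regulariser of RKHS-SHAP learns fair models by driving the OSV of that feature to zero. We determine which models survive. For categorical data we give a closed formula for the dimension of the space of models with zero OSV, valid for all numbers of categories and almost every distribution. The formula has a sharp threshold. With a binary sensitive feature and $q$ categories per remaining feature, about $q\ln 2$ features suffice to leave only the constant models. Past the threshold, the OSVs of a single feature determine the whole model up to a constant, and the value functions of a single generic model determine the data distribution. Under a mixing condition, the collapse extends to approximately vanishing OSVs with a loss quadratic in the number of features. It also persists when only slightly more than linearly many coalitions are sampled. For continuous features we prove generic collapse for every continuous kernel, and we solve the Gaussian case exactly.

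## 1 Introduction

Feature attributions are increasingly used as evidence of fairness. A common reading of Shapley values [14] is that a fair model should give no credit to a sensitive feature $A$ [10]. Interventional Shapley values are a weak test of this, since they do not see proxies of $A$. Observational Shapley values do see them [8]. Chau, Hu, Gonzalez and Sejdinovic [3] therefore proposed OSV-Reg, which adds the mean squared OSV of $A$ to the training loss of a kernel machine.

This raises a basic question: *which models have zero OSV for $A$?* They are the models that pass the audit exactly, and the ones towards which the regulariser pulls. It is well known that an unused feature can receive a non-zero OSV [11, 19]. That does not tell us whether a model trained for the purpose can avoid it.

We show that typically it cannot. Zero OSV turns out to be a problem from the rigidity theory of frameworks, and a hidden symmetry lets us solve that problem in closed form. Our contributions are the following.

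**1.** We compute the dimension of the space of zero-OSV models for almost every categorical distribution, and locate the threshold at which only constants remain.

**2.** We show that the same threshold decides when the conditional expectations estimated by RKHS-SHAP carry all the information in the joint distribution.

**3.** We prove that the collapse is robust: under a mixing condition, a small OSV forces a nearly constant model.

**4.** We identify what OSV-Reg learns under strong regularisation, including with sampled coalitions, continuous features and Gaussian data.

Section 2 gives background. Section 3 presents the dimension formula and its robustness, and Section 4 treats the regulariser. Section 5 works through examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Background Materials

**Notation.** There are $d=m+1$ features: the sensitive feature $A$ and $X=(X_1,\dots,X_m)$, with joint law $P$. We write $[n]=\{1,\dots,n\}$ and $M=[m]$. A model is a real function $f(A,X)\in L^2(P)$. Unmarked norms and inner products are those of $L^2(P)$, and $\mathrm{sd}(f)^2=\mathrm{Var}(f)$.

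### 2.1 The Shapley Value

For a coalition $S\subseteq M$, put
$$\Delta_Sf=\mathbb E[f\mid X_S,A]-\mathbb E[f\mid X_S],\qquad w_S=\frac1d\binom{m}{|S|}^{-1}.$$

**Definition 1.** The OSV of $A$ is the function $\Phi f=\sum_{S\subseteq M}w_S\Delta_Sf$. We call $f$ *fair* if $\Phi f=0$ almost surely.

At a single input, the terms of this sum may cancel. They cannot cancel at all inputs.

**Proposition 2 (Zero OSV is parity on every coalition).** *The operator $\Phi$ is self-adjoint, and*
$$\langle f,\Phi f\rangle=\sum_Sw_S\|\Delta_Sf\|^2\le \mathrm{sd}(f)\,\|\Phi f\|.\tag{1}$$
*Hence $f$ is fair if and only if $\Delta_Sf=0$ for all $S$. With any other non-negative weights, the null space is the intersection of $\ker\Delta_S$ over the coalitions of positive weight.*

When $f$ is the probability of a positive decision, $\Delta_Sf=0$ is conditional statistical parity given $X_S$ [4]. The case $S=\varnothing$ is statistical parity, and $S=M$ says that $f$ does not use $A$. The quantity $\langle f,\Phi f\rangle$ is the Shapley effect of $A$ [17], so our results also describe the models with zero Shapley effect.

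**Related work.** Bhattacharjee, Frohnapfel and von Luxburg [2] found the null space of the *interventional* Shapley operator. For fully supported data it consists of all models that ignore the feature. They also used self-adjointness, for independent features. Proposition 2 is elementary and parallels the known description of zero global importance through conditional independence [5, 17]. The difficulty is to solve the resulting $2^m$ families of equations simultaneously, and we know of no earlier solution. Closest in spirit is the work of Nilforoshan et al. [16], who showed that causal fairness criteria are almost always Pareto dominated and can force constant policies.

### 2.2 Rigidity

A *parallel redrawing* of a framework moves its joints while keeping the direction of every bar. Whiteley [20] characterised the generic frameworks that have only trivial redrawings, and Develin, Martin and Reiner [6] extended the theory to represented matroids. The generic rank of such a system is a minimum over partitions of its constraints, by Lovász's theorem on Dilworth truncations [12]; see also [1, 13]. We use this known formula, and include a proof of the case we need (Proposition A.1). Our contribution is to reduce Shapley fairness to it and to evaluate the minimum.

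## 3 Shapley Rigidity

In this section $A\in[a]$ and $X_j\in[q_j]$, with $a,q_j\ge2$, and $P$ is strictly positive. Write $Q_B=\prod_{j\in B}q_j$ and $Q=Q_M$, so that the space of all models has dimension $aQ$. A property holds for *generic* $P$ if it holds outside the zero set of a polynomial that does not vanish identically on the simplex. The exceptions are thus a nowhere dense set of Lebesgue measure zero.

**Theorem 3 (Dimension of the fair models).** *Let*
$$\kappa=\max_{B\subseteq M}\Big\{aQ-(aQ_B-1)\prod_{j\notin B}(q_j+1)\Big\}.\tag{2}$$
*The space of fair models has dimension at least $\kappa$ for every $P$, and exactly $\kappa$ for generic $P$. For generic $P$ and any maximiser $B$, a model is fair if and only if it is fair when $(A,X_B)$ is treated as a single sensitive feature.*

The choice $B=\varnothing$ counts unknowns minus equations, and $B=M$ gives the constants. The intermediate choices are needed. For $a=2$ and category counts $(2,2,q)$, there are more equations than unknowns, yet $\kappa=\max\{1,q-7\}$.

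**Idea of the proof.** Attach to each subgroup $\{X_S=x_S\}$ the vector in $\mathbb R^a$ that lists its probability mass in each sensitive group. A model is fair exactly when reweighting $P$ by it keeps the direction of every such vector. So fair models are parallel redrawings.

Subgroups are words in the alphabets $[q_j]\cup\{*\}$, where $*$ marks a missing feature. The linear dependencies among subgroups are unchanged when $*$ is exchanged with an ordinary category. This extra symmetry makes all subgroups alike, from a single point to the whole population, and leaves only the $2^m$ candidates in (2).

**Corollary 4 (Threshold).** *Suppose that all $q_j\le q$ and*
$$(1+1/q)^m\ge a/(a-1).\tag{3}$$
*Then for generic $P$ every fair model is constant, and $\Phi$ is a bijection of the mean-zero models. If all $q_j=q$, then for every $m$,*
$$\kappa=\max\{1,\ aq^m-(a-1)(q+1)^m\}.$$
*In particular, for $a=2$ and all $q_j=q\ge3$, condition (3) is also necessary: when it fails, every $P$ admits a non-constant fair model.*

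Past the threshold, the contribution of one feature cannot be controlled separately from the rest. The OSVs of $A$ determine the model up to a constant, and with it the attributions of all other features. This holds even if the model never reads $A$.

**Value functions and densities.** RKHS-SHAP estimates the value functions $\mathbb E[h\mid X_S]$ of a model $h$ directly, in order to avoid the more general problem of estimating densities [3]. Formula (2) measures exactly how much less these functions contain.

**Corollary 5.** *Let $P$ be a distribution and $h$ a real function on $\prod_j[q_j]$, with $(P,h)$ generic. The positive distributions under which $h$ has the same value functions as under $P$ form a convex set of dimension $\kappa-1$, where $\kappa$ is given by (2) with $a=2$. When $\kappa=1$, the value functions determine $P$ through a linear system.*

### 3.1 Robustness of Shapley Rigidity

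A statement about exact zeros leaves open whether useful models can have very small OSVs. We rule this out for distributions that satisfy a Poincaré inequality: for some $\Lambda\ge1$ and all $g$,
$$\mathrm{Var}\,g(X)\le\Lambda\sum_j\mathbb E\,\mathrm{Var}\big(g(X)\mid X_{M\setminus j}\big).\tag{4}$$
This says that the Gibbs sampler for $X$ has spectral gap at least $1/(\Lambda m)$.

**Theorem 6 (Nearly fair models are nearly constant).**

*(i) Let all features be binary and let $P$ satisfy (4). Suppose that for every $j$, the correlation of $A$ and $X_j$ given any value of $X_{M\setminus j}$ is at least $\rho>0$ in absolute value. Then for all $f$,*
$$\mathrm{sd}(f)\le2\Lambda\rho^{-2}d^2\,\|\Phi f\|.$$

*(ii) Let all $q_j\le q$. Let $P^0$ be positive and satisfy (4), and suppose that changing any one of the $d$ features changes $P^0$ by a factor of at most $R$. Obtain $P$ by multiplying the entries of $P^0$ by independent uniform variables on $[1-\sigma,1+\sigma]$, where $0<\sigma<1$, and normalising. There is $C=C(a,q,R,\sigma)$ such that for $d\ge C$, with probability at least $1-e^{-d}$, all $f$ satisfy*
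$$\mathrm{sd}(f)\le C\Lambda d^2\,\|\Phi f\|.$$

The loss is quadratic in $d$, although the space of models has dimension exponential in $d$.

## 4 Shapley Regularisation

**Formulation.** Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a bounded measurable kernel, let $Y$ be a square-integrable label, and fix $\lambda_f>0$. With squared loss, the population version of OSV-Reg is
$$f_{\lambda_S}=\arg\min_{f\in\mathcal H}\ \mathbb E(Y-f)^2+\lambda_f\|f\|_{\mathcal H}^2+\lambda_S\|\Phi f\|^2 .$$

**Proposition 7.** *As $\lambda_S\to\infty$, $f_{\lambda_S}$ converges in $\mathcal H$ to the minimiser of the first two terms over the fair models in $\mathcal H$. If $\mathrm{sd}(f)\le K\|\Phi f\|$ for all $f$, then $\mathrm{Var}(f_{\lambda_S})\le K^2\,\mathbb EY^2/\lambda_S$.*

For generic $P$ satisfying (3), the limit is therefore constant, whatever the kernel and the label.

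**Sampled coalitions.** In practice the regulariser uses $J$ coalitions $S_1,\dots,S_J$ drawn independently from $w$ [3]. This replaces $\Phi$ by $\hat\Phi=J^{-1}\sum_l\Delta_{S_l}$. Although almost all of the $2^m$ constraints are dropped, the collapse remains.

**Theorem 8 (Threshold for sampled coalitions).** *Fix $a$ and $q$, let all $q_j=q$, let $P$ be generic, and let $d\to\infty$. With probability tending to one:*

*(i) if $J/d\to\infty$, then $\ker\hat\Phi$ contains only the constants;*

*(ii) if $J/d\to0$, then $\dim\ker\hat\Phi=(1-o(1))\,aQ$.*

**Continuous features.** Now let $A\in[a]$ and $X\in[0,1]^m$, with $a,m\ge2$. For an integer $r\ge0$, let $\mathcal P^r$ be the set of strictly positive $C^r$ densities on $[a]\times[0,1]^m$, with the $C^r$ topology. A subset is *residual* if it contains a countable intersection of dense open sets. Here non-constant fair models always exist, but typically none is smoother than the density.

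**Theorem 9 (Collapse of kernel machines).**

*(i) Every density in $\mathcal P^r$ admits an infinite-dimensional space of fair $C^r$ models.*

*(ii) Let $\mathcal F$ be a class of models covered by countably many compact subsets of $C^r$. For a residual set of densities in $\mathcal P^r$, every fair model in $\mathcal F$ is constant.*

By the Arzelà–Ascoli theorem, part (ii) applies to $\mathcal F=C^{r+1}$. With $r=0$ it applies to the RKHS of any continuous kernel, and to all Lipschitz models at once. It applies to the Gaussian RKHS for every $r$, since that space consists of smooth functions [18].

**Gaussian features.** When $A$ is itself Gaussian, no genericity or smoothness is needed.

**Theorem 10.** *Let $(A,X)$ be a non-degenerate Gaussian vector. Join two features when they are correlated, and let $U$ be the set of features that no path connects to $A$. The fair models are exactly the square-integrable functions of $X_U$.*

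## 5 Examples

**The threshold is low.** For binary $A$ and features with $q$ categories each, Corollary 4 gives the least $m$ at which generic distributions admit only constant fair models.

| $q$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $m$ | 1 | 3 | 4 | 8 | 70 |

**Census Income categories.** Take sex as $A$. The other categorical features of this dataset have $5,6,7,8,14,16$ and $41$ categories. Since $\prod_j(1+1/q_j)\approx2.10>2$, the term $B=\varnothing$ in (2) is negative. For every other $B\ne M$, some feature outside $B$ has at most $2Q_B-1$ categories, so that term is non-positive by (6) below. A generic distribution on these categories thus admits only constant fair models.

**The fair learning experiment of [3].** There, five standard Gaussian features are independent except for a correlation of $0.9$ between $X_4$ and the sensitive feature $X_5$. The target is $X_1+2X_2+3X_3+4X_4+10X_5$. By Theorem 10, the fair models are the functions of $X_1,X_2,X_3$, which explain at most $14/202$ of its variance. Even this share relies on exact independence. It falls to zero if those three features each have a non-zero correlation with $X_4$, however small.

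## 6 Conclusion, limitations, and future directions

A vanishing OSV does certify fairness, in the form of parity given every set of features. We have computed how many models meet this requirement. Past a low threshold, only constants do.

Our results concern population OSVs, not any particular estimator of them. Genericity cannot be dropped from Theorem 3. For instance, if the $X_j$ are independent given $A$ and all $q_j>a$, then any product of functions $g_j(X_j)$ with $\mathbb E[g_j\mid A]=0$ is fair. For tables in which some feature vectors are impossible, Proposition A.1 still gives the dimension, but we have no closed form. Theorems 9 and 10 concern exact fairness only, and quantitative versions remain open.

## A Proofs

### A.1 Proof of Proposition 2

Each $\Delta_S$ is the difference of the orthogonal projections onto two nested subspaces, so it is an orthogonal projection. Thus $\langle f,\Delta_Sf\rangle=\|\Delta_Sf\|^2$, which gives the equality in (1) and the statements about null spaces. The inequality is Cauchy–Schwarz, using $\mathbb E\,\Phi f=0$. ∎

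### A.2 Proof of Theorem 3

We express the generic rank as a minimum over partitions, show that some optimal partition is symmetric, and then list the symmetric partitions.

Let $\Omega$ be a finite set and $\mathcal C$ a non-empty family of non-empty subsets of $\Omega$. A *table* is a map $u:\Omega\to\mathbb R^a$, and $u(c)=\sum_{x\in c}u(x)$. For a table $p$, define
$$L_{\mathcal C}(p)=\{u:\ u(c)\in\mathbb R\,p(c)\text{ for all }c\in\mathcal C\}.$$
For $\mathcal B\subseteq\mathcal C$, let $\mathrm{rk}\,\mathcal B$ be the dimension of the span of the indicators of its members. The *cost* of a non-empty $\mathcal B$ is $a\,\mathrm{rk}\,\mathcal B-1$. The cost of a partition of $\mathcal C$ is the total cost of its blocks.

**Proposition A.1 (a case of Lovász's theorem [12]).** *For generic $p$, the codimension of $L_{\mathcal C}(p)$ is the least cost of a partition of $\mathcal C$.*

*Proof.* We may assume $p_1(c)\ne0$ for all $c$. For a block $\mathcal B$, the space $L_{\mathcal B}(p)$ contains
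$$\mathbb Rp+\{u:u(c)=0\text{ for all }c\in\mathcal B\},\tag{5}$$
whose codimension is the cost of $\mathcal B$. Intersecting over blocks shows that $\operatorname{codim}L_{\mathcal C}(p)$ is at most the cost of any partition.

For the converse, consider the map $\eta(p)=(p_i(c)/p_1(c))_{c\in\mathcal C,\,i\ge2}$. Its derivative is
$$(D_pu)_{c,i}=\frac{u_i(c)-\eta(p)_{c,i}\,u_1(c)}{p_1(c)},$$
with kernel $L_{\mathcal C}(p)$. Take $p$ at which this derivative has its largest possible rank, for $\mathcal C$ and for every subfamily. This is a generic condition, invariant under scaling $p$. We use induction on $|\mathcal C|$.

Let $u\in L_{\mathcal C}(p)$, write $u(c)=g(c)p(c)$, and let $G$ multiply the coordinate $(c,i)$ by $g(c)$. For small $t$,
$$\eta(p+tu)=\eta(p),\qquad D_{p+tu}=(I+tG)^{-1}D_p .$$
By the constant rank theorem, $\eta$ maps a neighbourhood of $p$ onto a submanifold. The images of $D_p$ and $D_{p+tu}$ both equal its tangent space at $\eta(p)$.

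Hence the image of $D_p$ is invariant under $G$. It is therefore the direct sum of its projections onto the eigenspaces of $G$. These projections are the images of the corresponding derivatives for the level sets $\mathcal B$ of $g$, so
$$\operatorname{codim}L_{\mathcal C}(p)=\sum_{\mathcal B}\operatorname{codim}L_{\mathcal B}(p).$$
If some $u$ has a non-constant $g$, the induction hypothesis for its level sets gives a partition whose cost is the codimension. Otherwise $L_{\mathcal C}(p)$ equals (5) with $\mathcal B=\mathcal C$, and the partition with one block has this property. ∎

The next fact is a standard uncrossing argument; compare [15].

**Proposition A.2.** *Some partition of least cost is invariant under every permutation of $\mathcal C$ that preserves $\mathrm{rk}$.*

*Proof.* List the blocks of two optimal partitions, so that every element is covered twice. While two listed sets intersect and neither contains the other, replace them by their union and their intersection. The total cost does not increase, because rank is submodular. The sum of squared sizes increases, so the process stops.

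At the end, one copy of each maximal set gives a partition, and the remaining sets give another. Both must be optimal, and the first is coarser than both original partitions. So there is a unique coarsest optimal partition, and uniqueness makes it invariant. ∎

**Proposition A.3.** *Let an equivalence relation on a product of alphabets, each with at least three symbols, be invariant under all permutations of each alphabet. Then there is a set $B$ of coordinates such that two words are equivalent exactly when they agree outside $B$.*

*Proof.* Let $B$ be the set of coordinates in which some equivalent pair differs. Suppose $c\sim c'$ and $c_j\ne c_j'$. Exchange $c_j'$ with a third symbol of the $j$th alphabet. This fixes $c$ and sends $c'$ to a word $c''$, so $c'\sim c''$. These two words differ only in coordinate $j$. By invariance, all pairs differing only in coordinate $j$ are equivalent. Transitivity gives the claim. ∎

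*Proof of the theorem.* Take $\Omega=\prod_j[q_j]$ and $p_i(x)=P(A=i,X=x)$. Let $\mathcal C$ be the family of all subgroups $\{X_S=x_S\}$. The map $f\mapsto u$ with $u_i(x)=f(i,x)p_i(x)$ is a linear bijection from models to tables, and
$$u_i(c)/p_i(c)=\mathbb E[f\mid X\in c,\ A=i].$$
By Proposition 2, $f$ is fair exactly when $u\in L_{\mathcal C}(p)$.

Identify $\mathcal C$ with $\prod_j([q_j]\cup\{*\})$. In $\mathbb R^{q_j}$, let $v_1,\dots,v_{q_j}$ be the standard basis, and put $v_*=-\sum_sv_s$. Up to sign, the indicator of $c$ is $v_{c_1}\otimes\dots\otimes v_{c_m}$. The only linear relation among the $q_j+1$ vectors is that their sum is zero. Every permutation of them therefore extends to a linear automorphism of $\mathbb R^{q_j}$. So all permutations of the alphabets $[q_j]\cup\{*\}$ preserve $\mathrm{rk}$.

These alphabets have at least three symbols. By Propositions A.2 and A.3, some optimal partition groups the words by their coordinates outside a set $B$. Such a partition has $\prod_{j\notin B}(q_j+1)$ blocks, each of rank $Q_B$. Proposition A.1 now shows that the generic dimension is $\kappa$.

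Finally, fix any positive $P$ and any $B$. Fairness for the merged feature $(A,X_B)$ means that $\mathbb E[f\mid X_S,X_B,A]=\mathbb E[f\mid X_S]$ for all $S\subseteq M\setminus B$. This amounts to $(aQ_B-1)\prod_{j\notin B}(q_j+1)$ linear equations. By the tower property it implies $\Delta_{S\cup B'}f=0$ for all $B'\subseteq B$, so such models are fair. For a maximiser $B$ they form a space of dimension at least $\kappa$. For generic $P$ they must therefore be all the fair models. ∎

### A.3 Proof of Corollary 4

Put $\pi_B=\prod_{j\notin B}(1+1/q_j)$. The term of (2) indexed by $B$ equals
$$(Q/Q_B)\,\big[aQ_B-(aQ_B-1)\pi_B\big].\tag{6}$$
Assume (3) and let $b=|B|<m$. Then $(m-b)/m\ge1/(b+1)$. Bernoulli's inequality and $b+1\le2^b\le Q_B$ give
$$\frac1{\pi_B}\le\Big(1-\frac1a\Big)^{1/(b+1)}\le1-\frac1{a(b+1)}\le1-\frac1{aQ_B}.$$
So (6) is non-positive for $B\ne M$, and $\kappa=1$. Since $\Phi$ is self-adjoint with the constants as its kernel, it is a bijection of their orthogonal complement.

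Now let all $q_j=q$. For $\varnothing\ne B\ne M$ we have $\pi_B\ge1+1/q$ and $aQ_B-1\ge q$, so (6) is again non-positive. This gives the formula. If $a=2$ and (3) fails, then $2q^m-(q+1)^m$ is positive and congruent to $-1$ modulo $q$. For $q\ge3$ it is therefore at least $2$. ∎

### A.4 Proof of Corollary 5

Let $\mathcal C$ be the family of subgroups and $p=(P,hP)$. Up to scaling, such tables fill an open set, so $p$ is generic when $(P,h)$ is. The computation in A.2 gives $\dim L_{\mathcal C}(p)=\kappa$.

The constraints at single points force every element of $L_{\mathcal C}(p)$ to have the form $(P',hP')$. The other constraints read
$$\sum_{x\in c}P'(x)\big(h(x)-\mathbb E_P[h\mid X\in c]\big)=0 .$$
For a positive distribution $P'$, they say that the value functions agree. The solution space has dimension $\kappa$ and contains $P$, so it meets the open simplex in dimension $\kappa-1$. ∎

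### A.5 Proof of Theorem 6

By (1), it suffices to bound $\mathrm{Var}f$ by the stated multiple of $\langle f,\Phi f\rangle$. Write $\bar f=\mathbb E[f\mid X]$. For $B\subseteq M$ of size $s$, define
$$\mathcal E_B(f)=\sum_{F\subseteq B}\frac1{s+1}\binom s{|F|}^{-1}\|\Delta_{M\setminus F}f\|^2 .$$
This is the quadratic form (1) for the conditional law of $(A,X_B)$, averaged over $X_{M\setminus B}$. A uniformly random $B$ of size $s$ contains $F$ with probability $\binom s{|F|}/\binom m{|F|}$. Therefore
$$\operatorname*{average}_{|B|=s}\ \mathcal E_B(f)\le\frac d{s+1}\langle f,\Phi f\rangle.\tag{7}$$

**(i)** Condition on $X_{M\setminus j}$. On centred functions of $(A,X_j)$, the conditional Shapley operator is $\frac12(I-E_j+E_A)$, where $E_j$ and $E_A$ are the rank-one projections onto centred $X_j$ and centred $A$. Since $\|E_j-E_A\|\le\sqrt{1-\rho^2}$, its eigenvalues are at least $\rho^2/4$. Hence
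$$\mathcal E_{\{j\}}(f)\ge\tfrac{\rho^2}4\,\mathbb E\,\mathrm{Var}(f\mid X_{M\setminus j}).$$
By the law of total variance, (4) applied to $\bar f$, and (7),
$$\mathrm{Var}f\le\Lambda\sum_j\mathbb E\,\mathrm{Var}(f\mid X_{M\setminus j})\le2\Lambda\rho^{-2}d^2\langle f,\Phi f\rangle .$$

**(ii)** Constants $C$ depend only on $a,q,R,\sigma$ and may change from line to line. Let $W(i,x)$ be the random multipliers. Fix $b$ with $(1+1/q)^b\ge2$. Split $M$ into $n=\lfloor m/b\rfloor$ blocks with sizes in $[b,2b)$.

A *patch* is a set of feature vectors obtained by fixing all coordinates outside one block. Its table is the restriction of $P^0W$ to the patch, with one row for each value of $A$. Let $\gamma$ be the least eigenvalue, on centred functions, of the Shapley operator of the distribution proportional to this table. It is a continuous function of the table. Call the patch *good* if $\gamma\ge\gamma_0$.

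*Step 1: patches are usually good.* We claim that for every $\delta>0$ there is $\gamma_0>0$, independent of $d$, with the following property. For any patch and any point $x$ in it, the patch is good with probability at least $1-\delta$, conditionally on $W(\cdot,x)$.

Divide each row of the table by its entry at $x$. Scaling rows does not change the fair models. By Corollary 4 and Fubini's theorem, almost every table so reduced has $\gamma>0$. Given $W(\cdot,x)$, the other reduced entries are independent, with densities bounded by $C$ on $[1/C,C]$. So with probability at least $1-\delta$, the reduced table lies in a fixed compact set on which $\gamma>0$.

Up to a common scalar, the original table is recovered by row factors in $[1/C,C]$. Continuity and compactness now give $\gamma_0$, since there are only finitely many shapes of patch.

*Step 2: detours.* Write $x\sim y$ if $x$ and $y$ differ in exactly one coordinate. For each block $l$ that does not contain that coordinate, let $\tau_l$ cyclically shift the value of the first coordinate of block $l$. Each of the three steps of the detour $x,\tau_lx,\tau_ly,y$ lies in a patch. Call the detour good if these three patches are good.

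Each of the patches contains at most one of $x,y$, and patches from different detours share no other points. Given $W(\cdot,x)$ and $W(\cdot,y)$, the $n-1$ detours are therefore independent, and each fails with probability at most $3\delta$. The probability that some pair $x\sim y$ has half or more of its detours fail is at most
$$q^{2m}\,2^n\,(3\delta)^{(n-1)/2}.$$
For a small constant $\delta$ and $d\ge C$, this is at most $e^{-d}/2$.

*Step 3: comparison.* Suppose that no pair does so, and compare along paths as in [7]. Points that differ in a bounded number of coordinates have comparable probabilities. Averaging over the good detours of $x\sim y$ gives
$$P(x)\big(\bar f(x)-\bar f(y)\big)^2\le\frac Cn\sum_\Gamma P(\Gamma)\,\mathrm{Var}(f\mid X\in\Gamma),$$
where $\Gamma$ runs over the patches of those detours.

Over all pairs, a given patch occurs at most $Cn$ times. Indeed, as a first or last patch it contains $x$ or $y$ and determines $l$. As a middle patch it leaves $n-1$ choices of $l$ and then at most $C$ pairs. Summing,
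$$\sum_{x\sim y}P(x)\big(\bar f(x)-\bar f(y)\big)^2\le C\sum_{\Gamma\text{ good}}P(\Gamma)\,\mathrm{Var}(f\mid X\in\Gamma)\le \frac C{\gamma_0}\sum_{\text{blocks }B}\mathcal E_B(f).\tag{8}$$

*Step 4: averaging.* Apply Steps 1–3 to the image of the splitting under each permutation of $M$. By Markov's inequality, with probability at least $1-e^{-d}$, at least half of these splittings satisfy (8) for all $f$. Averaging and using (7), the left side of (8) is at most $Cnd\,\langle f,\Phi f\rangle$.

The ratio $P/P^0$ is bounded above and below, so (4) for $P^0$ gives $\mathrm{Var}\bar f\le C\Lambda d^2\langle f,\Phi f\rangle$. Finally,
$$\mathrm{Var}f-\mathrm{Var}\bar f=\|\Delta_Mf\|^2\le d\,\langle f,\Phi f\rangle.\qquad∎$$

### A.6 Proof of Proposition 7

Give $\mathcal H$ the equivalent inner product $\langle f,g\rangle_*=\langle f,g\rangle+\lambda_f\langle f,g\rangle_{\mathcal H}$. Up to a constant, the objective is $\|f-f_0\|_*^2+\lambda_S\langle f,Tf\rangle_*$. Here $f_0$ is the solution for $\lambda_S=0$, and $T$ is a bounded positive operator whose kernel is the space of fair models in $\mathcal H$.

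Thus $f_{\lambda_S}=(I+\lambda_ST)^{-1}f_0$. By the spectral theorem, this converges to the projection of $f_0$ onto $\ker T$. Comparing the objective at $f_{\lambda_S}$ and at $0$ gives $\lambda_S\|\Phi f_{\lambda_S}\|^2\le\mathbb EY^2$, which proves the second claim. ∎

### A.7 Proof of Theorem 8

By Proposition 2, $\ker\hat\Phi=\bigcap_l\ker\Delta_{S_l}$. The projection $\Delta_S$ has rank $(a-1)q^{|S|}$, and $|S_l|$ is uniform on $\{0,\dots,m\}$. The expected codimension is thus at most $2aQJ/d$. Markov's inequality gives (ii).

For (i), say that $f$ *ignores* $B$ if it is a function of $X_{M\setminus B}$ alone. We show that a small ignored set appears and then spreads.

**Proposition A.4.** *For generic $P$, if $|B|\ge q$, $\Delta_Mf=0$, and $\Delta_{M\setminus j}f=0$ for all $j\in B$, then $f$ ignores $B$.*

*Proof.* The model does not use $A$. If $q=2$, the conditional laws of $X_j$ given the other features differ between $A=1$ and $A=2$, so $f$ cannot depend on $x_j$.

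Let $q\ge3$ and $b=|B|$, and fix the features outside $B$. The constraints are those of the family $\mathcal C$ of points and axis-parallel lines of $[q]^b$. By Proposition A.1, we must show that an optimal partition costs at least $aq^b-1$. By Proposition A.2, we may take it invariant under permutations of categories and of coordinates.

If two points share a block, then by Proposition A.3 and the symmetry of the coordinates all points do. That block costs $aq^b-1$.

Otherwise no line shares a block with a point, since permuting the categories in the line's direction fixes the line and moves the point. The points are then singletons, of total cost $(a-1)q^b$. It remains to show that the lines cost at least $q^b-1$. There are two cases.

- Every block of lines consists of parallel lines. These are disjoint, so each block costs at least its size. The total is at least $bq^{b-1}\ge q^b$.
- Two lines of different directions share a block. Permuting the categories in the direction of the first fixes it and moves the second, so two parallel lines share a block. By Proposition A.3 and symmetry, all lines of any one direction share a block, and then so do all lines. The arrays with zero line sums form a space of dimension $(q-1)^b$. So this block has rank $q^b-(q-1)^b\ge q^b/2$ and costs at least $q^b-1$. ∎

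**Proposition A.5.** *For generic $P$, if $f$ ignores $B$, $|F|\le|B|$, and $\Delta_{M\setminus F}f=0$, then $f$ ignores $B\cup F$.*

*Proof.* Fix the features outside $B\cup F$, so that $f$ is a vector indexed by $x_{F\setminus B}$. For each value $z$ of $X_{B\setminus F}$, this vector is orthogonal to the difference between the laws of $X_{F\setminus B}$ given $(z,A=1)$ and given $(z,A=2)$. These laws can be varied freely, and there are $q^{|B\setminus F|}\ge q^{|F\setminus B|}$ differences. Generically they span all vectors with zero sum, so $f$ is constant in $x_{F\setminus B}$. ∎

Let $F_l=M\setminus S_l$, and let $B_s$ be the union of the $F_l$ of size at most $s$. With probability tending to one, some $F_l$ is empty and $|B_1|\ge q$. Every $f\in\ker\hat\Phi$ then ignores $B_1$, by Proposition A.4.

Fix $1\le s\le m/2$ and build $B_s$ one sample at a time. Suppose the current union has at most $s$ elements. The next sample has size in $(s/2,s]$ with probability at least $s/(2d)$. Given this, the expected fraction of its elements already covered is at most $1/2$. By Markov's inequality, it adds more than $s/8$ new elements with probability at least $1/3$. Eight such successes give $|B_s|>s$, so
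$$\Pr(|B_s|\le s)\le\Pr\Big(\mathrm{Bin}\big(J,\tfrac s{6d}\big)<8\Big)\le2^7e^{-sJ/(12d)}.$$

The sum of these bounds over $s$ tends to zero. By Proposition A.5 and induction on $s$, with probability tending to one every $f\in\ker\hat\Phi$ ignores $B_{\lfloor m/2\rfloor}$. For large $m$, each sample places a given feature in this set with probability at least $1/10$. The set is therefore all of $M$, except with probability at most $m(0.9)^J\to0$. ∎

### A.8 Proof of Theorem 9

Write $p_i(x)$ for the density at $(i,x)$.

**(i)** We solve a finite system on translated grids, a device familiar from problems with prescribed marginals [9]. Choose an integer $q>am$. For $y\in(0,1/q)^m$, consider unknowns $g_z$ indexed by $z\in\{0,\dots,q-1\}^m$, and the equations
$$\sum_{z\in\ell}g_z\,p_i(y+z/q)=0\qquad\text{for all }i\in[a]\text{ and all axis-parallel lines }\ell.$$
There are $amq^{m-1}<q^m$ equations. Near a point $y$ where their rank is largest, Cramer's rule gives a nowhere-zero $C^r$ solution vector $g(y)$.

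For any smooth $\chi$ compactly supported in that neighbourhood, put $f(y+z/q)=\chi(y)g_z(y)$, and put $f=0$ elsewhere. Then $\int fp_i\,dx_j=0$ for all $i$ and $j$, so $\mathbb E[f\mid X_S,A]=0$ whenever $S\ne M$. Since $f$ does not use $A$, it is fair. Varying $\chi$ gives an infinite-dimensional space.

**(ii)** A fair model does not use $A$. The non-constant members of $\mathcal F$ that do not use $A$ are covered by countably many compact sets $K\subset C^r$ of the following kind: for some fixed $j$, the members of $K$ do not use $A$ and have oscillation in $x_j$ bounded away from zero.

Fix such a $K$, say with $j=1$. Write $x=(s,y)$ with $y=(x_2,\dots,x_m)$, and put
$$\bar p_i(y)=\int p_i(s,y)\,ds,\qquad \omega=p_1/\bar p_1-p_2/\bar p_2 .$$
A fair $f\in K$ satisfies
$$\int f(s,y)\,\omega(s,y)\,ds=0\quad\text{for all }y.\tag{9}$$
Let $Z$ be the set of densities for which some $f\in K$ satisfies (9). It is closed, because $K$ is compact. It suffices to show that $Z$ has empty interior.

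Put $F_l[f](y)=\int f(s,y)\cos(\pi ls)\,ds$. By completeness of the cosines and compactness, there is $L$ such that every $f\in K$ has $F_l[f]\not\equiv0$ for some $1\le l\le L$.

Suppose $p$ is an interior point of $Z$. Define
$$\xi_n(s,y)=\varepsilon\sum_{l=1}^L\cos(\pi ls)\,(nl)^{-r}\cos(nlx_2).$$
Adding $\bar p_1\xi_n$ to $p_1$ leaves $\bar p_1$ unchanged and replaces $\omega$ by $\omega+\xi_n$. The perturbation has $C^r$ norm $O(\varepsilon)$, uniformly in $n$. So for a small fixed $\varepsilon>0$ there are $f_n\in K$ with $\int f_n(\omega+\xi_n)\,ds\equiv0$.

Pass to a subsequence along which $f_n\to f\in K$ in $C^r$, and differentiate this identity $r$ times in $x_2$. With $G=\partial_{x_2}^r\int f\omega\,ds$, we obtain
$$G(y)+\varepsilon\sum_{l=1}^LF_l[f](y)\cos(nlx_2+r\pi/2)\longrightarrow0\quad\text{uniformly in }y.$$
Square and integrate over $y$. The Riemann–Lebesgue lemma gives
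$$\int G^2+\frac{\varepsilon^2}2\sum_{l=1}^L\int F_l[f]^2=0,$$
which contradicts the choice of $L$. ∎

### A.9 Proof of Theorem 10

The vector $X_U$ is independent of all other features. A function of $X_U$ therefore satisfies $\mathbb E[f\mid X_S,A]=\mathbb E[f\mid X_{S\cap U}]$ and is fair.

Conversely, let $f$ be fair. It does not use $A$, so we can choose a minimal $T\subseteq M$ such that $f$ is a function of $X_T$. Let $j\in T$, let $N\subseteq M\setminus T$, and put $S=(T\setminus j)\cup N$.

We claim that the conditional correlation $\rho$ of $A$ and $X_j$ given $X_S$ is zero. Given $X_S$, standardise both variables and expand $f=\sum_nc_nH_n(X_j)$ in Hermite polynomials. Then
$$\Delta_Sf=\sum_{n\ge1}c_n\rho^nH_n(A).$$
If $\rho\ne0$, all $c_n$ with $n\ge1$ vanish, so $f$ is a function of $X_S$. It is also a function of $X_T$, and the law is equivalent to Lebesgue measure. So $f$ is a function of $X_{T\setminus j}$, contradicting minimality.

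Consequently, for every $N\subseteq M\setminus T$, the linear regression of $A$ on $X_{T\cup N}$ has zero coefficients on $T$.

Suppose now that $T\not\subseteq U$. Take a shortest path $A=V_0,V_1,\dots,V_k$ from $A$ to a feature in $T$, and let $N$ be its interior. Up to a constant, the regression residual has the form $\sum_{l<k}\beta_lV_l$ with $\beta_0=1$. It is uncorrelated with $V_1,\dots,V_k$.

Let $l$ be the largest index with $\beta_l\ne0$. A shortest path has no chords, so the covariance of the residual with $V_{l+1}$ is $\beta_l\,\mathrm{Cov}(V_l,V_{l+1})\ne0$. This contradiction shows that $T\subseteq U$. ∎
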